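\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\tO}{\tilde O}

\begin{document}

\title{Communication Efficient Adaptive Gradient Methods\\ Can Be Lossless}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Adaptive gradient methods are nonlinear in the averaged gradient, so they do not commute with periodic model averaging. Their federated versions save communication by altering the adaptive rule, for example by freezing the learning rates, and they retain only a worst-case convergence rate. We show that the entire output distribution can be retained. Take any bounded Lipschitz optimizer with fading memory, such as Adam with fixed decay parameters. Run it for $T$ synchronous steps with stepsize $\Theta(T^{-1/2})$ and an arbitrarily small fixed amount of Gaussian noise in each update. We give a protocol whose output has the same distribution, up to total variation $\delta$, on smooth nonconvex problems with heterogeneous data. Each node communicates $\tO(T^{3/4})$ vectors in total, and this exponent is optimal for the class. For Adam the cost falls to $\tO(T^{2/3})$, and to $\tO(T^{1/2})$ under symmetric gradient noise. The bounds are polynomial in the dimension and polylogarithmic in $1/\delta$. In contrast, replaying Adam on a given sequence of samples takes $\Omega(T)$ bits.
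\end{abstract}

\textbf{Keywords:} Federated Learning, Adaptive Method, Exact Simulation, Communication Complexity

\section{Introduction}

Synchronous distributed training exchanges one gradient per node at every step. When bandwidth is scarce, as in federated learning \citep{mcmahan}, the usual remedy is to train locally and average the models from time to time. This suits SGD, because the average of the nodes' SGD updates is the SGD update of their average gradient.

Adam \citep{adam} and its relatives have no such property. \citet{source} showed that AMSGrad \citep{amsgrad} with private learning rates can diverge even if the models are averaged after every step. They restored convergence by making the nodes share one vector of learning rates, which stays frozen between averaging steps. For fixed dimension and number of nodes, their method communicates $O(T^{3/4})$ vectors in $T$ steps.

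This leaves a dilemma. Private learning rates adapt at every step but bias the result, while shared ones stop adapting between communications. In both cases the nodes run a different optimizer from the one the user chose. A matching convergence rate does not close this gap, since SGD attains the same rate and Adam is chosen for reasons that the rate does not capture. We therefore ask whether the nodes can obtain the output of the synchronous adaptive method itself with $o(T)$ communication.

\vspace{0.1in}
\noindent\textbf{Our contributions.} We answer yes, provided that the synchronous method adds a little Gaussian noise to its updates. We call a protocol \emph{lossless} if its output is close in total variation to the synchronous output. Such a protocol inherits every distributional property of the trained model, including its test error and which minimum it selects. For stepsize $\Theta(T^{-1/2})$ we prove the following.
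\begin{itemize}
\item Every bounded Lipschitz optimizer with fading memory has a lossless protocol that communicates $\tO(T^{3/4})$ vectors per node (Theorem~\ref{thm:main}). This counts all traffic, and not only rounds. No convexity or similarity between nodes is assumed.
\item The exponent $3/4$ is optimal for this class, against arbitrary protocols (Theorem~\ref{thm:lower}).
\item For Adam with any fixed $\beta_1,\beta_2<1$, the cost is $\tO(T^{2/3})$. It is $\tO(T^{1/2})$ when the gradient noise is symmetric (Corollary~\ref{cor:rates}).
\item It is essential to ask only for the distribution. Reproducing the run of Adam on given samples requires $\Omega(T)$ bits, even for linear losses (Theorem~\ref{thm:replay}).
\end{itemize}
The results concern the growth of communication in $T$. Their dependence on the dimension and the noise level is a large polynomial, and we do not propose the protocol for practical use.

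\section{Related Work}

\textbf{Federated learning.} Local SGD attains the rate of synchronous SGD with sublinear communication \citep{stich}, and with control variates $O(\sqrt T)$ rounds suffice on heterogeneous nonconvex problems \citep{scaffold}. Equal rates do not imply equal behavior. \citet{gu} show that local SGD with stepsize $\alpha$ tracks SGD for $O(1/\alpha)$ steps but follows a different drift over $1/\alpha^2$ steps. The latter is the horizon studied here.

\vspace{0.1in}
\noindent\textbf{Adaptive gradient methods.} Federated adaptive methods share frozen learning rates \citep{source}, adapt only at the server \citep{fedopt}, keep private optimizer states \citep{diloco}, or average those states periodically \citep{cheng}. Recent work studies the resulting disagreement between preconditioners \citep{liu} and the mismatch between local and synchronous mean updates \citep{belilovsky}. We know of no earlier protocol that reproduces the distribution of synchronous Adam with $o(T)$ communication.

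\vspace{0.1in}
\noindent\textbf{Exact simulation and distributed estimation.} Speculative sampling \citep{leviathan} and Picard iteration \citep{shih} reduce the number of sequential rounds of a process. Applied here, they would still exchange a gradient for every step. Our techniques are closer to the exact simulation of diffusions \citep{beskos} and to randomized multilevel estimators \citep{rhee}. Sampling from unbiased estimates goes back to Bernoulli factories \citep{keane}, and \citet{fors} use it for high-accuracy sampling with stochastic gradients. Sampling from a nearly positive signed kernel appears in \citet{lou}. Our estimator of the mean update is a multiparty form of the debiasing protocol of \citet{gopalan}. They estimate a two-party expectation at a cost linear in the inverse error, and show that this is optimal in general. The task here is to sample a long process whose updates depend on each other and on its own position.

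\section{Distributed Training with a Synchronous Optimizer}

This section defines the process that we want to reproduce.

\vspace{0.08in}
\noindent\textbf{Notation.} Powers and quotients of vectors are element-wise. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for tensors. We write $\cN_v$ for $\cN(0,vI)$, $\delta_z$ for the point mass at $z$, and $*$ for convolution.

\subsection{Distributed Optimization}

There are $N$ nodes and a server. The objective is
\[
f(x)=\frac1N\sum_{i=1}^N\E_{\xi\sim\mathcal D_i}F_i(x;\xi),\qquad x\in\R^d,
\]
and only node $i$ has access to $F_i$ and $\mathcal D_i$. Let $\bar g_t(x)=\frac1N\sum_i\nabla F_i(x;\xi_{t,i})$. An \emph{optimizer} is a publicly known map $\Phi$ from a gradient history $(g_0,g_1,\dots)$, most recent first, to an update in $\R^d$.

\vspace{0.1in}
\noindent\textbf{Assumptions:}

\textbf{A1:} Smooth sample losses, $\|\nabla F_i(x;\xi)-\nabla F_i(y;\xi)\|\le L\|x-y\|$.

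\textbf{A2:} Independent samples. Node $i$ can draw independent samples from $\mathcal D_i$ and evaluate their gradients at any points.

\textbf{A3:} Bounded gradients, $\|\nabla F_i(x;\xi)\|_\infty\le G$.

\textbf{A4:} Fading memory. For some $\beta\in(0,1)$ and all histories with entries in $[-G,G]^d$,
\[
\|\Phi(g)\|\le A,\qquad\|\Phi(g)-\Phi(g')\|\le\Lambda\sup_{l\ge0}\beta^l\|g_l-g_l'\|.
\]

A3 is also assumed by \citet{source}. A1 is stronger than their smoothness of the expected losses. A4 holds for any Lipschitz function of finitely many exponential moving averages of Lipschitz functions of the gradient. This covers RMSProp, clipped momentum SGD, damped Shampoo with moving averages, and Adam, which we take in the form
\begin{equation}\label{eq:adam}
\Phi(g)=\frac{m}{\sqrt{\epsilon+v}},\qquad m=(1-\beta_1)\sum_{l\ge0}\beta_1^lg_l,\qquad v=(1-\beta_2)\sum_{l\ge0}\beta_2^lg_l^2,\qquad\epsilon>0.
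\end{equation}
A4 excludes AdaGrad and AMSGrad, whose states never forget.

\subsection{Lossless Protocols}

\begin{algorithm}[h]
\caption{Synchronous training (with $N$ nodes)}\label{alg:sync}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} stepsize $\alpha$, noise level $0<s\le A/\sqrt d$, point $x_1$
\FOR{$t=1,\dots,T$}
\STATE $u_t\leftarrow\Phi\big(\bar g_t(x_t),\dots,\bar g_1(x_1),0,0,\dots\big)$
\STATE $x_{t+1}\leftarrow x_t-\alpha(u_t+sZ_t)$, with independent $Z_t\sim\cN_1$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sync} is our reference process. It costs $\Theta(T)$ vectors per node. A protocol is \emph{$\delta$-lossless} if the law of its output is within total variation distance $\delta$ of the law of $x_{T+1}$.

\section{Adaptive gradient methods with lossless communication reduction}

We first rule out the most direct approach to a lossless protocol, and then describe one that works.

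\subsection{Impossibility of replaying a given run}

One might fix the samples and try to compute the synchronous run on them. For SGD with linear losses, this takes one message from each node. For Adam it cannot be done cheaply. We use the following result of \citet{cr}. Two parties holding $X,Y\in\{\pm1\}^n$ need $\Omega(n)$ bits to find the sign of $\langle X,Y\rangle$ in each of two settings:
\begin{enumerate}
\item[(G1)] for independent uniform inputs, with error at most a small absolute constant;
\item[(G2)] for all inputs with $|\langle X,Y\rangle|\ge\sqrt n$, with shared randomness and error $1/3$.
\end{enumerate}

\begin{theorem}\label{thm:replay}
There are a constant $c>0$ and a problem with $N=2$, $d=1$ and linear losses such that the following holds for Adam with $\beta_1=\beta_2=0$, $\epsilon=1$, $s\le c$ and any stepsize. If the joint law of the samples and a protocol's output is within total variation distance $c$ of the joint law of the samples and $x_{T+1}$, then the protocol communicates $\Omega(T)$ bits in expectation.
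\end{theorem}

\noindent\textbf{Proof:} Let the two gradients at step $t$ be $a_t$ and $b_t$. Here $a_t$ is a uniform sign, and $b_t$ is $0$ with probability $1/2$ and a uniform sign otherwise. Put $y_t=1-2|b_t|$, which is a uniform sign, and $q(z)=z/\sqrt{1+z^2}$. Checking the cases $b_t=0$ and $b_t\ne0$ gives
\[
u_t=q(1)\,\frac{a_t+b_t}2+c_1\,\frac{a_t+a_ty_t}2,\qquad c_1=q(1/2)-q(1)/2>0.
\]
The sums $\sum a_t$ and $\sum b_t$ cost $O(\log T)$ bits. Together with $x_{T+1}$, they determine $\langle a,y\rangle$ up to independent Gaussian noise of standard deviation $2s\sqrt T/c_1$. The protocol therefore yields the sign of $\langle a,y\rangle$ with error $O(c+T^{-1/2})$. Stopping it at $1/c$ times its expected cost adds at most $c$ to the error. For small $c$, the claim follows from (G1). \hfill$\square$

\vspace{0.1in}

The obstacle is the pairing of one node's samples with another's. A lossless protocol must therefore generate the effect of most steps without ever forming their gradients.

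\subsection{Frozen moves with rare corrections}

By A4, only the last $w$ gradients matter, for a logarithmic window length $w$. Let $\phi_t(y)$ be the update at time $t$ when all gradients in the window are evaluated at $y$. A \emph{frozen move} over an interval $I$ of time steps is
\begin{equation}\label{eq:frozen}
y\ \mapsto\ y-\alpha\sum_{t\in I}\big(\phi_t(y)+sZ_t\big).
\end{equation}
Only the query point is frozen. The learning rates still adapt at every step. The protocol rests on three observations.

First, freezing can be undone by rare corrections. If $P$ is the true law of a move and $Q$ is a nearby law, then
\begin{equation}\label{eq:mix}
P=(1-\pi)\,Q+\pi\Big(Q+\frac{P-Q}{\pi}\Big).
\end{equation}
Gaussian noise makes the expression in parentheses essentially a probability law, even for small $\pi$. We use \eqref{eq:mix} at every dyadic scale to merge two frozen moves into one.

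Second, the fluctuation of \eqref{eq:frozen} around its mean can be sampled from a few short runs, however long $I$ is. A central limit approximation would be too inaccurate, so we correct it with \eqref{eq:mix} as well.

Third, the mean of \eqref{eq:frozen} has to be estimated only to within the noise level, as long as the estimate is unbiased. The nodes do this by recombining a small pool of exchanged gradients. For Adam it suffices to share the element-wise moments $g,g^2,g^3,\dots$ up to a logarithmic order.

\begin{algorithm}[h]
\caption{Lossless training, one block of $H$ steps (with $N$ nodes)}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} the last $w+1$ iterates; each node keeps its last $w$ samples
\STATE Estimate the norm of the mean update and set $\pi_0,\pi_1,\pi_2,\pi_4,\dots$ by \eqref{eq:pi}
\STATE \emph{Mark} each step independently with probability $\pi_0$
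\STATE \emph{Pin} the marked steps, the $w$ steps before each of them, and the last $w$ steps of the block
\STATE Declare every other step a \emph{free} interval of length 1
\FOR{$h=1,2,4,\dots$ while $\pi_h<1$}
\STATE Replace each pair of free dyadic siblings of length $h$ by their union
\STATE Mark each union independently with probability $\pi_h$; otherwise it is free
\ENDFOR
\FOR{each resulting interval, in time order}
\STATE Sample a corrected move if it is marked, and a frozen move if it is not
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} outlines one block. Its parameters, the corrected moves and the samplers are specified in Appendix~\ref{app:main}.

\section{Communication Cost of Lossless Training}

Let $\mu(y)$ be the expectation of $\Phi$ on a history of independent copies of $\bar g_1(y)$. Define
\[
K=\frac As,\qquad\eta=\max\{\alpha\Lambda L,\,T^{-1/2}\},\qquad\bar\vartheta^{\,2}=\frac1{TA^2}\sum_{t=1}^T\E\|\mu(x_t)\|^2\le1.
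\]
Thus $\bar\vartheta$ measures the average drift of the synchronous run. The protocol does not need to know it. In the next theorem, $\tO$ hides factors polynomial in $N$, in $1/(1-\beta)$, in the logarithms of all parameters including $1/\delta$, and, for Adam, in $G^2/\epsilon$.

\begin{theorem}\label{thm:main}
Under A1--A4, for every $\delta\in(0,1)$, running Algorithm~\ref{alg:main} block by block gives a $\delta$-lossless protocol. In expectation, each node evaluates $\tO(K^2T)$ stochastic gradients and sends and receives
\begin{equation}\label{eq:main}
\tO\Big(K^7\,T\big(\eta+(\eta\bar\vartheta)^{2/3}\big)+K\,T\sqrt\eta\Big)
\end{equation}
vectors in $\R^d$, with $\tO(1)$ bits per coordinate. For Adam, the term $KT\sqrt\eta$ can be removed.
\end{theorem}

The first term in \eqref{eq:main} is the number of moves times the cost of sampling one fluctuation. It is smaller when the optimizer drifts slowly, because the query point can then stay frozen for longer. The second term is the cost of estimating the mean update. The proof also shows that the iterates at the ends of all blocks, which are $\Theta(1/\eta)$ steps apart, have the correct joint law up to $\delta$. For the standard stepsize, the bound simplifies as follows.

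\begin{corollary}\label{cor:rates}
Let $\alpha=\Theta(T^{-1/2})$, and fix all other parameters except $\delta$. There is a $\delta$-lossless protocol with expected communication
\begin{enumerate}
\item[(i)] $\tO(T^{3/4})$ for every optimizer satisfying A4;
\item[(ii)] $\tO(T^{2/3})$ for Adam;
\item[(iii)] $\tO(T^{1/2})$ for Adam, if $f$ is bounded below and each coordinate of $\bar g_1(x)-\nabla f(x)$ has a symmetric distribution for every $x$.
\end{enumerate}
\end{corollary}

In particular, the exponent at which local AMSGrad matches a convergence rate already suffices to match the whole output distribution. The noise may also vanish as $T$ grows: \eqref{eq:main} is $o(T)$ for $s=T^{-c}$ with any $c<1/21$. Theorem~\ref{thm:main} and Corollary~\ref{cor:rates} are proved in Appendices~\ref{app:main} and~\ref{app:cor}.

\section{A Matching Lower Bound}

The cost of estimating the mean update cannot be avoided in general.

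\begin{theorem}\label{thm:lower}
For all large $T$, there is a memoryless optimizer in dimension $d=O(\log T)$, with $A=1$ and $\Lambda=O(1)$, for which the following holds. Let $N=2$, $\alpha=T^{-1/2}$ and $s\le1/\sqrt d$. Every protocol that is $\frac1{10}$-lossless on all problems satisfying A1--A3, with suitable absolute constants $L$ and $G$, communicates $\Omega(T^{3/4}/\sqrt{\log T})$ bits in expectation on some problem.
\end{theorem}

The bound allows shared randomness, any number of rounds, and unlimited local computation. For $s=1/\sqrt d$, Theorem~\ref{thm:main} uses $\tO(T^{3/4})$ bits on the same problems, so the two bounds agree up to logarithmic factors. The optimizer is constructed for the purpose of the proof, which is given in Appendix~\ref{app:lower}.

\section{Conclusion}

The conflict between adaptive learning rates and infrequent communication is unavoidable if one wants to replay a given run. It disappears if one asks only for the distribution of a slightly noisy run. The cost of doing so is $\tilde\Theta(T^{3/4})$ for general optimizers with fading memory, and it is smaller for Adam.

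Several limitations remain. We do not treat $s=0$, and we have no matching lower bound for Adam itself. Since $K\ge\sqrt d$, the savings appear only when $T$ exceeds a large power of $d$. The protocol evaluates more gradients than synchronous training, and we do not bound its other arithmetic. Reducing these overheads is the main step toward a method that could be tested in practice.

\appendix
\vspace{0.3in}
\noindent\textbf{\LARGE Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Divide $\Phi$ and $s$ by $A$ and multiply $\alpha$ by $A$, so that $A=1$ and $s=1/K$. Let $p=\lceil C\log(2T/\delta)\rceil$ for a large absolute constant $C$. We call a probability or an $L^1$ distance \emph{negligible} if it is at most $(pT)^{O(1)}2^{-p}$. It suffices to make the total error negligible. ``With high probability'' means except with negligible probability.

Write $\|X\|_p=(\E\|X\|^p)^{1/p}$. With high probability $\|X\|\le2\|X\|_p$, and a standard Gaussian vector in $\R^d$ has norm at most $2\sqrt{dp}$. Martingale differences satisfy
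\begin{equation}\label{eq:mart}
\Big\|\sum_lX_l\Big\|_p^2\le p\sum_l\|X_l\|_p^2 .
\end{equation}
See \citet{rio} for scalars. The vector case follows by taking the inner product with an independent standard Gaussian vector.

We first simplify the update. We set all but the last $w$ gradients to zero, where $w$ is a power of two. We round the query points, and we round the gradients toward zero. For Adam we also replace $(\epsilon+v)^{-1/2}$ by a Taylor polynomial at $v=G^2$; these polynomials are positive and converge geometrically from below on $[0,G^2]$. With $w$, the degree and the number of bits all $\tO(1)$, each update changes by at most $2^{-p}\min(s,\eta)$ and still has norm at most 1. Because of the noise $sZ_t$, the law of the trajectory changes negligibly.

From now on, $u_t$, $\phi_t$ and $\mu=\E\phi_t$ refer to the simplified update. We also multiply $\eta$ by 3. By A1 and A4, two updates computed from the same samples at points $(x_l)_{l<w}$ and $(x'_l)_{l<w}$ then differ by at most
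\begin{equation}\label{eq:lip}
\eta\max\Big\{1,\ \max_l\|x_l-x_l'\|/\alpha\Big\}.
\end{equation}
With high probability, all steps of the reference process satisfy
\begin{equation}\label{eq:step}
\|x_{t+1}-x_t\|\le3\alpha\sqrt p .
\end{equation}
The protocol stops if it moves farther than $3\alpha T\sqrt p$ from $x_1$, so query points take $\tO(1)$ bits per coordinate.

If $12\eta wpK\ge1$, synchronous training already meets \eqref{eq:main}. Otherwise let $H$ be the largest power of two with $\eta H\le1/4$, so that $H>1/(8\eta)>w$. We run between $w$ and $w+H$ initial steps synchronously, so that the remaining steps split into blocks of length $H$. This costs $O(1/\eta)=O(\eta T)$ vectors.

\subsection{Sampling from signed measures}

All our corrections use one sampler. For a signed measure $\omega$, let $\omega_r=\int z^{\otimes r}\,d\omega(z)$. Every signed measure below is a finite combination of compactly supported laws and Gaussian laws.

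\begin{lemma}\label{lem:signed}
Let $\omega$ have total mass one, and let $\tau=\sigma/(4\sqrt p)$. Suppose that $\hat\omega_1,\dots,\hat\omega_p$ are symmetric unbiased estimates of $\omega_1,\dots,\omega_p$ with $\|\hat\omega_r\|_p\le\sqrt{r!}\,\tau^r$, and that $\|\omega_r\|\le\sqrt{r!}\,\tau^r$ for $r>p$. From these estimates one can draw a point whose law is negligibly far from $\omega*\cN_{\sigma^2}$.
\end{lemma}

\noindent\textbf{Proof:} Let $\varphi$ be the density of $\cN_{\sigma^2}$ and let $\mathrm{He}_r$ be the $r$-th Hermite tensor. The density of $\omega*\cN_{\sigma^2}$ is
\[
\varphi(z)\Big(1+\sum_{r\ge1}\frac{\langle\omega_r,\mathrm{He}_r(z/\sigma)\rangle}{r!\,\sigma^r}\Big).
\]
Indeed, the $r$-th summand has $L^2(\varphi)$ norm $\|\omega_r\|/(\sqrt{r!}\,\sigma^r)\le(4\sqrt p)^{-r}$. Hence the series converges in $L^1$, and it has the right Fourier transform. The terms with $r>p$ contribute at most $3^{-p}$.

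Let $h$ be the sum over $1\le r\le p$ with $\hat\omega_r$ in place of $\omega_r$. By hypercontractivity, the $L^p(\varphi)$ norm of a polynomial of degree $r$ is at most $p^{r/2}$ times its $L^2(\varphi)$ norm \citep{janson}. Over the joint randomness of $z\sim\varphi$ and the estimates, this gives $\|h\|_p\le\sum_{r\ge1}4^{-r}=1/3$. Since $(1+h)_-\le|h|^p$, the negative part of $(1+h)\varphi$ has expected mass at most $3^{-p}$.

Now draw from the normalized positive part of $(1+h)\varphi$. Its $L^1$ distance from $(1+h)\varphi$ is at most twice the negative mass. Averaging over the estimates, which are unbiased, completes the proof. \hfill$\square$

\begin{lemma}\label{lem:uses}
Let $\tau=\sigma/(4\sqrt p)$. The following can be sampled with negligible error.
\begin{enumerate}
\item[(a)] The measure $\big(\delta_{V_0}+(\delta_{V_1}-\delta_{V_0})/\pi\big)*\cN_{\sigma^2}$, given $\pi\le1$ and $V_0,V_1$ with $\|V_1-V_0\|\le\pi\tau$.
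\item[(b)] The law $\cN(\theta,\sigma^2I)$, given $p+1$ independent unbiased estimates $\hat\theta_l$ of $\theta$ with $\|\hat\theta_l-\theta\|_p\le\tau/3$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} For (a), translate by $-V_0$. The moments $(V_1-V_0)^{\otimes r}/\pi$ are known and have norm at most $\tau^r$. For (b), condition on $\hat\theta_0$, which is within $2\tau/3$ of $\theta$ with high probability. Take $\omega=\delta_{\theta-\hat\theta_0}$, and let $\hat\omega_r$ be the symmetrization of $\bigotimes_{l=1}^r(\hat\theta_l-\hat\theta_0)$. By independence, it is unbiased and $\|\hat\omega_r\|_p\le\tau^r$. In both cases Lemma~\ref{lem:signed} applies. \hfill$\square$

\subsection{Estimating the mean update}

A \emph{window function} $\psi_t$ is a fixed public function of the gradients, at one or two fixed points, of all samples with times $t-w+1,\dots,t$. It takes values in $\R^d$ or $\R^{2d}$. Its unconditional mean is written $\E\psi$.

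\begin{lemma}\label{lem:mean}
Let $\|\psi\|\le a$ and $n\ge1$. The server can obtain an unbiased estimate of $\E\psi$ with $L^p$ error $\tO(a/n)$, using $\tO(n)$ vectors and $\tO(n^2)$ gradient evaluations per node. For Adam and $\psi=\phi(y)$, $\tO(1)$ vectors suffice.
\end{lemma}

\noindent\textbf{Proof:} The function $\psi$ has $Nw$ independent arguments. Let $P_q$ be the law of the $q$-th one. Then $\E\psi=F(P)$, where $F$ is multilinear in $P=(P_q)$. The node that owns argument $q$ draws an empirical measure $\hat P_q$ of size $n$ and sends it to everyone. It also draws a private empirical measure $\tilde P_q$ of size $n^2$, and reports the $q$-th summand of
\[
\hat\theta=F(\hat P)+\sum_qF(\hat P_{-q},\tilde P_q-\hat P_q).
\]
This estimate is unbiased by independence. Its error is $\sum_qF(\hat P_{-q},\tilde P_q-P_q)-R$, where
\[
R=F(P)-F(\hat P)-\sum_qF(\hat P_{-q},P_q-\hat P_q).
\]
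By \eqref{eq:mart}, each term $F(\hat P_{-q},\tilde P_q-P_q)$ has $L^p$ norm at most $2a\sqrt p/n$.

Telescoping twice writes $R$ as a sum over pairs $q'<q$. Each term has $P_{q'}-\hat P_{q'}$ and $P_q-\hat P_q$ in those two slots, and a true or an empirical law in every other slot. Given the other slots, it has the form $n^{-2}\sum_{i,j}k(X_i,X_j')$, where $\|k\|\le4a$ and $k$ has mean zero in each variable. Applying \eqref{eq:mart} over $i$ and then over $j$ bounds its $L^p$ norm by $4pa/n$. Unbiased rounding of the reports to $\tO(1)$ bits preserves the error bound.

For Adam, use $F(\tilde P)$ instead. It is unbiased, and telescoping once bounds its error by $2Nwa\sqrt p/n$. Each coordinate of $\phi(y)$ is a polynomial of degree $\tO(1)$ in the same coordinate of its arguments. Hence $F(\tilde P)$ is determined by the first $\tO(1)$ element-wise moments of each $\tilde P_q$, and the nodes send only these. \hfill$\square$

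\subsection{Sampling the fluctuation}

The next lemma samples a long sum of dependent updates without knowing its mean.

\begin{lemma}\label{lem:fluct}
There is $h_0=\tO(K^6)$ with the following property. Let $\|\psi\|\le2\sqrt p$, and let the length $h$ of an interval $J$ be a power of two in $(h_0,T]$. Condition on the last $w$ samples of each node before $J$ and on its last $w$ samples in $J$. Then the server can sample the sum of $\sum_{t\in J}(\psi_t-\E\psi)$ and independent $\cN_{s^2h/12}$ noise with negligible error, using $\tO(K^4)$ vectors per node.
\end{lemma}

\noindent\textbf{Proof:} Put
\[
M=\frac hw,\quad a=2\sqrt p,\quad b=2p(p+1)wa,\quad\sigma^2=\frac{s^2h}{12(p+1)},\quad\tau=\frac\sigma{4\sqrt p},\quad\kappa=\frac{b\sqrt M}\tau.
\]
Then $\kappa=\tO(K)$ does not depend on $h$, and $\kappa\ge p$. Let $h_0=4w\kappa^6$, so that $M>4\kappa^6$ and $b\le\tau/2$.

Group the samples into consecutive runs $\zeta_0,\dots,\zeta_M$ of $w$ time steps. The centered sum is $\sum_{l=1}^M\Psi(\zeta_{l-1},\zeta_l)$ for a function with $\|\Psi\|\le2wa$. We call its terms the \emph{links} of a chain. For $j\ge3$, let $Y_j$ be the law of the sum along a chain of $j$ links, with the two given end groups and independent interior groups. Our target is $Y_M*\cN_{(p+1)\sigma^2}$. Products of measures in this proof are convolutions. Define
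\[
Q=\sum_{i=0}^{p-1}(\delta_0-Y_p)^i,\qquad\lambda=Y_{p+1}Q.
\]

\emph{Step 1: adding a link is convolution with $\lambda$.} We claim that for all $j\ge p$,
\begin{equation}\label{eq:link}
\big\|(Y_{j+1}-\lambda Y_j)\,\cN_{\sigma^2}\big\|_{L^1}\le3\cdot2^{-p}.
\end{equation}
Since $Y_pQ=\delta_0-(\delta_0-Y_p)^p$, we have
\begin{equation}\label{eq:split}
Y_{j+1}-\lambda Y_j=Y_{j+1}(\delta_0-Y_p)^p+(Y_{j+1}Y_p-Y_{p+1}Y_j)\,Q.
\end{equation}
Consider two independent chains, with lengths either $(j+1,p)$ or $(p+1,j)$. For $1\le i\le p$, let $V_i$ be the sum of link $i+1$ of the first chain and link $i$ of the second. Use the identity
\[
\prod_{i=1}^p\delta_{V_i}=\sum_{l=1}^p\ \prod_{i<l}(\delta_{V_i}-\delta_0)\prod_{i>l}\delta_{V_i}\ +\ \prod_{i=1}^p(\delta_{V_i}-\delta_0),
\]
multiply it by the point masses of all other links, and take expectations.

In the $l$-th summand the two links of $V_l$ are absent, so both chains are cut there. The part to the left of the cuts has the same law for both choices of lengths. The two right parts are independent of it and of each other, and they end in the same given group. They have $j-l$ and $p-l$ links, in one order or the other. Hence the $l$-th summands cancel in $Y_{j+1}Y_p-Y_{p+1}Y_j$, and only the two products of $p$ differences remain.

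For $\|V\|\le b$, we have $\|(\delta_V-\delta_0)\cN_{\sigma^2/p}\|_{L^1}\le\|V\|\sqrt p/\sigma\le1/4$. So a product of $p$ such differences, convolved with $\cN_{\sigma^2}$, has norm at most $4^{-p}$. This also applies to $(\delta_0-Y_p)^p$. The total variation norm of $Q$ is at most $2^p$, so \eqref{eq:split} gives \eqref{eq:link}.

\emph{Step 2: the moments of $\lambda$.} The measure $(\delta_0-Y_p)^p$ has vanishing moments of order below $p$. Thus $\lambda$ has mass one, and $\lambda Y_p$ has the same first two moments as $Y_{p+1}$. Interior links have mean zero, so $\lambda_1=0$. It follows that $\lambda_2=\mathrm{Cov}(Y_{p+1})-\mathrm{Cov}(Y_p)$. Nonadjacent links are independent, so $\mathrm{Cov}(Y_j)$ is affine in $j\ge3$. It is positive semidefinite for all $j$, and hence so is its slope $\lambda_2$.

We encode moments by the series $\sum_r\langle\omega_r,u^{\otimes r}\rangle/r!$, under which convolution becomes multiplication. For $j\in\{p,p+1\}$, the nodes simulate a chain of $j$ links directly, giving an uncentered sum $S$. They also produce $p$ independent copies $\psi^{(l)}$ of $\psi$ from fresh samples. Then
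\[
e^{\langle u,S\rangle}\sum_{r=0}^p\frac1{r!}\prod_{l=1}^r\langle u,-jw\,\psi^{(l)}\rangle
\]
is unbiased for the series of $Y_j$ through degree $p$. Its $r$-th moment tensor has norm at most $(b/p)^r$.

Substitute independent copies of these series for the factors in the definition of $\lambda$. This gives unbiased estimates $\hat\lambda_1,\dots,\hat\lambda_p$ at a cost of $O(p^2w)$ vectors. Coefficient by coefficient, $\sum_r\|\hat\lambda_r\|z^r/r!$ is dominated by
\[
e^{bz/p}\sum_{i<p}(e^{bz/p}-1)^i,\qquad\text{and hence by}\qquad e^{bz/p}\big(1+(e^{bz/p}-1)\big)^{p-1}=e^{bz}.
\]
Thus $\|\hat\lambda_r\|\le b^r$. In the same way, $\|\lambda_r\|\le b^r$ for every $r$.

\emph{Step 3: a Gaussian and its correction.} Let $\bar\lambda_r$ be the average of $m=\lceil36p\kappa^4\rceil$ independent copies of $\hat\lambda_r$. By \eqref{eq:mart}, $\|\bar\lambda_2-\lambda_2\|_p\le b^2/(3\kappa^2)$. Project one copy of $\bar\lambda_2$ onto the positive semidefinite cone to get $\Sigma$. Then $\|\Sigma\|\le b^2$, and with high probability $\|\Sigma-\lambda_2\|\le2b^2/(3\kappa^2)$. Fix such a $\Sigma$, let $\nu=\cN(0,\Sigma)$, and write
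\begin{equation}\label{eq:lam}
\lambda=\Big(1-\frac1M\Big)\nu+\frac1M\,\omega,\qquad\omega=\nu+M(\lambda-\nu).
\end{equation}
Using fresh averages, set $\hat\omega_1=0$ and $\hat\omega_r=\nu_r+M(\bar\lambda_r-\nu_r)$ for $2\le r\le p$. Since $Mb^2=\kappa^2\tau^2$,
\[
\|\hat\omega_2\|_p\le b^2+\tau^2\le\sqrt2\,\tau^2.
\]
The Gaussian moment formula gives $\|\nu_r\|\le\sqrt{r!}\,b^r$. For $r\ge3$, both $\hat\omega_r$ and $\omega_r$ therefore have norm at most $2M\sqrt{r!}\,b^r$. This is at most $\sqrt{r!}\,\tau^r$, because $2M(b/\tau)^3=2\kappa^3/\sqrt M\le1$. By Lemma~\ref{lem:signed}, we can sample $\omega\cN_{\sigma^2}$ with $\tO(K^4)$ vectors.

\emph{Step 4: the sampler.} Let $U(j,i)=Y_j\cN_{i\sigma^2}$. By \eqref{eq:link} and \eqref{eq:lam}, for $j>p$ and $i\ge2$, the law $U(j,i)$ is negligibly far from
\[
\Big(1-\frac1M\Big)\,\nu\,U(j-1,i)+\frac1M\,(\omega\cN_{\sigma^2})\,U(j-1,i-1).
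\]
Start at $(M,p+1)$. Choose one of the two terms with its probability, sample its first factor, and recurse on its second. At $j=p$, sample $U(p,i)$ by Lemma~\ref{lem:signed}, with the estimates for $Y_p$ from Step 2. Return the sum of all the draws.

We give up if $i$ reaches 1. This requires $p$ choices of the second term, so it has probability at most $\binom MpM^{-p}\le1/p!$. Every $U(j,i)$ is a probability law, so the errors of the at most $M$ stages simply add. The nodes are involved only in estimating $\Sigma$ and in at most $p+1$ uses of Lemma~\ref{lem:signed}. \hfill$\square$

\subsection{Correctness of the schedule}

The \emph{state} at a block boundary consists of the last $w+1$ iterates and the last $w$ samples of each node. The reference process is Markov in this state. Fix a starting state whose steps satisfy \eqref{eq:step}, and let $\mu_0$ be the value of $\mu$ at the starting point.

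By Lemma~\ref{lem:mean} with $n=\tO(\sqrt H)$ and fresh samples, the server obtains $\vartheta\in[0,1]$ that is within $H^{-1/2}$ of $\|\mu_0\|$ with high probability. Fix such a $\vartheta$. With $\chi=10w\sqrt p$, define for $h\ge1$
\begin{equation}\label{eq:pi}
r_h=2(\vartheta h+\chi\sqrt h),\qquad\pi_h=16\,\eta K\sqrt{ph}\;r_h,\qquad\pi_0=12\,\eta wpK.
\end{equation}

\begin{lemma}\label{lem:incr}
With high probability, throughout the block, the reference process satisfies
\[
\|x_{t+h}-x_t\|\le\alpha r_h\qquad\text{and}\qquad\vartheta\le\tfrac32\|\mu(x_t)\|+\chi/\sqrt H.
\]
\end{lemma}

\noindent\textbf{Proof:} For the first $w$ steps, use $\|u_t-\mu(x_t)\|\le2$. For later steps, let $D_t=\phi_t(x_{t-w+1})-\mu(x_{t-w+1})$. By \eqref{eq:lip} and \eqref{eq:step}, $u_t-\mu(x_t)$ is within $6\eta w\sqrt p$ of $D_t$. Along each residue class modulo $w$, the $D_t$ are martingale differences of norm at most 2. By \eqref{eq:mart}, any $h$ consecutive ones have a sum of norm at most $4\sqrt{pwh}$ with high probability. The added noise contributes at most $2\sqrt{ph}$. Since $\eta h\le1/4$, a union bound gives
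\[
\Big\|x_{t+h}-x_t+\alpha\sum_{l=t}^{t+h-1}\mu(x_l)\Big\|\le\alpha\chi\sqrt h
\]
for all intervals in the block.

Let $\mu^*=\max_t\|\mu(x_t)\|$. By \eqref{eq:lip}, $\|\mu(x_t)-\mu_0\|\le\frac14(\mu^*+\chi/\sqrt H)$. Solving for $\mu^*$ and substituting back gives $\|\mu(x_t)-\mu_0\|\le\frac13(\|\mu_0\|+\chi/\sqrt H)$. Both claims follow from this inequality, the display above, and $|\vartheta-\|\mu_0\||\le H^{-1/2}$. \hfill$\square$

\vspace{0.1in}

We now define the corrected moves. Every move passes on its final point and its last $w$ samples. If a norm condition below fails, the move returns an arbitrary point.

\emph{A marked single step.} The preceding $w$ steps were made one at a time, so the server can compute both $V_0=\phi_t(x_t)$ and the true update $V_1=u_t$. It draws $V$ by Lemma~\ref{lem:uses}(a) with $\pi=\pi_0$ and $\sigma=s$, and moves to $x_t-\alpha V$. Under \eqref{eq:step}, the lemma applies because $\|V_1-V_0\|\le3\eta w\sqrt p=\pi_0\tau$.

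\emph{A marked interval of length $2h$.} Make a frozen move over the left half, from $x$ to $x'$. Suppose that $\|x'-x\|\le\alpha r_h$, and let $J$ be the right half. Put $\Delta_t=\phi_t(x')-\phi_t(x)$, $\rho=\pi_h/(32p\sqrt d)$ and
\begin{equation}\label{eq:stack}
\psi_t=\Big(\phi_t(x)+\frac{\Delta_t}2,\ \frac{\Delta_t}{2\rho}\Big).
\end{equation}
By \eqref{eq:lip}, $\|\Delta_t\|\le\eta r_h$. Hence $\|\Delta_t/(2\rho)\|\le s\sqrt{pd/h}\le\sqrt{p/h}$ and $\|\psi_t\|\le2\sqrt p$.

Let $(V_+,V_-)$ be $\sum_{t\in J}\psi_t$ plus $\cN_{s^2h/4}$ noise. Set $V_0=V_+-\rho V_-$ and $V_1=V_++\rho V_-$. These are $\sum_J\phi_t(x)$ and $\sum_J\phi_t(x')$, each with Gaussian noise of variance $(1+\rho^2)s^2h/4$. Let $\sigma^2=s^2h-(1+\rho^2)s^2h/4$, which exceeds $s^2h/4$. With high probability,
\[
\|V_1-V_0\|\le h\eta r_h+2\rho s\sqrt{hdp}=\frac{\pi_hs\sqrt h}{8\sqrt p}\le\pi_h\tau.
\]
Draw $V$ by Lemma~\ref{lem:uses}(a) with $\pi=\pi_h$, and move to $x'-\alpha V$.

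For now, suppose that frozen moves and the pairs $(V_+,V_-)$ are sampled exactly.

\begin{lemma}\label{lem:couple}
Algorithm~\ref{alg:main} can be coupled with the reference process so that, with high probability, they agree at the endpoints of all intervals and end the block in the same state.
\end{lemma}

\noindent\textbf{Proof:} Let $\mathcal X_h$ be the process obtained by stopping the merging once the free intervals have reached length $h$.

In $\mathcal X_1$, a step is frozen with probability $1-\pi_0$ and corrected with probability $\pi_0$. By \eqref{eq:mix}, this mixture is negligibly far from the reference step whenever the previous $w$ steps satisfy \eqref{eq:step}. Coupling the steps in order makes $\mathcal X_1$ agree with the reference process with high probability.

Next, fix the schedule of $\mathcal X_h$ and consider two free siblings of length $h$, starting from $x$. In $\mathcal X_{2h}$ their union is either free or marked. In both cases its left half can be viewed as a frozen move to some $x'$, just as in $\mathcal X_h$. Let $Q$ and $P$ be the joint laws of the final point and the last $w$ samples when the right half uses query point $x$ and $x'$, respectively. The process $\mathcal X_h$ uses $P$, and a free union uses $Q$.

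If $\|x'-x\|\le\alpha r_h$, a marked union uses $Q+(P-Q)/\pi_h$ up to negligible error. To see this, average the measure in Lemma~\ref{lem:uses}(a) over $(V_0,V_1)$. That measure has norm at most $1+2/\pi_h=O(\sqrt T)$, so the event on which the norm condition fails contributes negligibly. By \eqref{eq:mix}, the mixture of the free and marked cases is $P$ up to negligible error.

No later move needs the discarded midpoint, since marked single steps look back only at endpoints of pinned steps. Thus $\mathcal X_h$ and $\mathcal X_{2h}$ can be coupled to agree at all remaining endpoints with high probability, unless $\mathcal X_h$ has an increment above $\alpha r_h$ on a dyadic interval of length $h$. Glue these couplings together. As long as the earlier ones succeed, such an increment is also an increment of the reference process, and Lemma~\ref{lem:incr} rules it out with high probability. \hfill$\square$

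\subsection{Implementation and cost}

Let $\mathcal T$ be the tree of dyadic intervals whose root is the block and whose leaves are the intervals of the schedule. For $I\in\mathcal T$, let $y_I$ be the point at which $I$ starts.

\emph{Generating the means.} For each leaf $I$, we produce independent vectors $W_t\sim\cN(\mu(y_I),\frac{s^2}{12}I)$ for $t\in I$. It suffices to sample their average, because their deviations from the average are independent of it and have a known law. For Adam we do this directly by Lemmas~\ref{lem:uses}(b) and~\ref{lem:mean}. It takes $\tO(1)$ vectors and $\tO(K^2|I|)$ gradient evaluations.

For a general optimizer, we share the work between nearby leaves. Let $v=s^2/(12(1+\log_2H))$. Put $\theta_I=\mu(y_I)$ for the root, and $\theta_I=\mu(y_I)-\mu(y_{I'})$ for a right child $I$ of $I'$. On entering such an $I$, the server draws independent $W_t^I\sim\cN(\theta_I,vI)$ for $t\in I$, again through their average. Here $\theta_I$ is the mean of a window function with a known bound $a_I\le2$, given for right children by \eqref{eq:lip}. So Lemmas~\ref{lem:uses}(b) and~\ref{lem:mean} apply with
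\begin{equation}\label{eq:n}
n_I=\tO\big(1+a_IK\sqrt{|I|}\big).
\end{equation}
To form $W_t$, add the vectors $W_t^I$ over all these intervals containing $t$, and add fresh noise to reach variance $s^2/12$. The means telescope to the value of $\mu$ at the start of the leaf. Each $W_t^I$ is used only in the leaf containing $t$, so its noise is independent of all earlier moves.

\emph{Generating the moves.} For a sum of $h\le h_0$ terms, the nodes send all the gradients involved. For a longer sum, they draw and keep its last $w$ samples. The server then adds $\sum_tW_t$ to the centered sum from Lemma~\ref{lem:fluct}, and adds fresh noise up to the required variance.

For the function \eqref{eq:stack}, $\sum_tW_t$ supplies the part $h(\mu(x),0)$ of the mean. The rest is $h\,\E(\Delta/2,\Delta/(2\rho))$, and we sample it with noise $\cN_{s^2h/12}$ by Lemmas~\ref{lem:uses}(b) and~\ref{lem:mean}. This window function has norm at most $2\sqrt{p/h}$, so $n=\tO(K)$ suffices. The three noise variances add up to at most $s^2h/4$, as required.

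Each move thus costs $\tO(K^6)$ vectors. The samplers are called $(pT)^{O(1)}$ times, each time with negligible error. Applying Lemma~\ref{lem:couple} to the blocks in order shows that the protocol is $\delta$-lossless.

\emph{Counting the moves.} Let $h^*$ be the first power of two with $\pi_{h^*}\ge1$. We have $h^*\le H$ because $\eta H>1/8$. At most $H/h^*$ vertices of $\mathcal T$ are longer than $h^*$. Every other internal vertex contains a pinned or marked leaf, since it would otherwise have been merged. Each leaf has $O(\log H)$ ancestors. Given $\vartheta$, it follows that
\[
\E|\mathcal T|=\tO\Big(1+H\pi_0+\sum_{h=1,2,4,\dots,H}\frac Hh\min(1,\pi_h)\Big)=\tO\Big(KH\big(\eta+(\eta\vartheta)^{2/3}\big)\Big),
\]
where we used $\min(1/h,\eta\vartheta\sqrt h)\le(\eta\vartheta)^{2/3}$. By Lemma~\ref{lem:incr}, the average of $\E\vartheta^2$ over the blocks is $\tO(\bar\vartheta^{\,2}+\eta)$. By Jensen's inequality, the trees of all blocks have expected total size $\tO\big(KT(\eta+(\eta\bar\vartheta)^{2/3})\big)$. Multiplying by $\tO(K^6)$ gives the first term of \eqref{eq:main}. For Adam, this covers all the communication.

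\emph{Counting the means.} By Lemma~\ref{lem:couple}, \eqref{eq:lip} and \eqref{eq:step}, with high probability $a_I\le3\eta\sqrt p\,|I|$ for every right child. Beyond $\tO(1)$ per vertex, the right children of length $h$ therefore contribute
\[
\tO\Big(\frac Th\cdot\eta Kh^{3/2}\Big)\le\tO(KT\sqrt\eta)
\]
to the sum of \eqref{eq:n}. The roots and the estimates $\vartheta$ contribute $\tO(KT/\sqrt H)=\tO(KT\sqrt\eta)$. This gives the second term of \eqref{eq:main}. The cost never exceeds $T^{O(1)}\tO(K^6)$, so the negligible failure events do not affect these expectations.

Finally, $n_I^2=\tO(K^2|I|)$ for every $I$, and a move over $I$ evaluates $\tO(K^2|I|)$ gradients. The total is $\tO(K^2T)$, which completes the proof. \hfill$\square$

\section{Proof of Corollary~\ref{cor:rates}}\label{app:cor}

Parts (i) and (ii) follow from $\eta=\Theta(T^{-1/2})$ and $\bar\vartheta\le1$. For (iii), it suffices to show that $\bar\vartheta^{\,2}=\tO(T^{-1/2})$.

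Fix a point $y$ and a coordinate $j$. By \eqref{eq:adam}, coordinate $j$ of the update is a convex combination of the terms $g_{l,j}/\sqrt{\epsilon+v_j}$. Given the other gradients, such a term is $q(g_{l,j})$, where $q(z)=z/\sqrt{c+c'z^2}$ with $c\ge\epsilon$ and $c'\ge0$. This function is odd, nondecreasing and $\epsilon^{-1/2}$-Lipschitz. For symmetric noise $\xi$,
\[
\E\,q(\partial_jf(y)+\xi)=\tfrac12\,\E\big[q(\xi+\partial_jf(y))-q(\xi-\partial_jf(y))\big].
\]
Hence $\mu_j(y)=c_j\,\partial_jf(y)$ for some $c_j\in[0,\epsilon^{-1/2}]$, and $\langle\nabla f(y),\mu(y)\rangle\ge\sqrt\epsilon\,\|\mu(y)\|^2$.

For $t\ge w$, let $y=x_{t-w+1}$. This point is independent of the samples in $\phi_t$. Also, $\E\|u_t-\phi_t(y)\|$ and $\E\|\nabla f(x_t)-\nabla f(y)\|$ are both $\tO(\alpha)$. Smoothness of $f$ then gives
\[
\E f(x_{t+1})\le\E f(x_t)-\alpha\sqrt\epsilon\;\E\|\mu(x_{t-w+1})\|^2+\tO(\alpha^2).
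\]
Summing over $t$ yields $\bar\vartheta^{\,2}=\tO(1/(\alpha T)+\alpha)=\tO(T^{-1/2})$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We reduce from (G2). The optimizer moves one coordinate at constant speed. The data distributions change along this coordinate, and a second coordinate accumulates an inner product.

\emph{The inputs.} Let $B=\lfloor\sqrt T/4\rfloor$ and $\kappa=2\sqrt{\log T}$. Let $n=2^\ell$ be the largest power of two below $c\sqrt B/\kappa$, for a small constant $c$. The two parties hold $X,Y\in\{\pm1\}^{B\times n}$ with $|\langle X,Y\rangle|\ge\sqrt{Bn}$. They multiply both inputs entrywise by the same shared random signs, which preserves the inner product.

Let $W$ be a symmetric Hadamard matrix of order $n$, so that $W^2=nI$. For the rows $b=0,\dots,B-1$, put $\tilde Y_b=WY_b/(\kappa\sqrt n)$. By Hoeffding's inequality, all entries of $\tilde Y$ lie in $[-1,1]$ with probability at least $1-2/T$. Otherwise the parties give up.

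\emph{The problem.} Write a point as $(\theta,z,y_1,y_2,v_1,v_2)\in\R^4\times\R^{2\ell}$, and start at the origin. Let $e:[n]\to\{\pm1\}^\ell$ be a bijection. Fix a nonzero smooth function $\psi:\R\to[0,1]$ supported in $(0,1)$. Fix also a smooth, compactly supported function $q$ with $|q'|\le1$ and $q(y)=y$ on $[-20,20]$. The nodes draw $i$ and $j$ uniformly from $[n]$, and their losses are
\begin{align*}
F_1&=\langle e(i),v_1\rangle+q(y_1)\sum_bX_{b,i}\,\psi(\theta-b),\\
F_2&=\langle e(j),v_2\rangle+q(y_2)\sum_b\tilde Y_{b,j}\,\psi(\theta-b).
\end{align*}
The translates of $\psi$ have disjoint supports, so A1--A3 hold with absolute constants.

\emph{The optimizer.} The averaged gradient $\bar g$ determines $i$ and $j$. Let the $\theta$-component of $\Phi$ be $-1/2$, let its $z$-component be $-2W_{ij}\,\bar g_{y_1}\bar g_{y_2}\in[-\frac12,\frac12]$, and let all other components be zero. Gradients with different pairs $(i,j)$ are at distance at least 1, so the $z$-component is $O(1)$-Lipschitz. Extend it to a Lipschitz function on $\R^d$ with the same range. The resulting $\Phi$ satisfies A4 with $A=1$ and does not depend on the inputs.

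\emph{The final iterate.} The coordinates $y_1$ and $y_2$ are Gaussian random walks with total variance at most 1. By Kolmogorov's inequality, both stay in $[-20,20]$ with probability at least $0.99$. While they do, the conditional mean of $z_{t+1}-z_t$ is $\alpha m(\theta_t)$, where
\[
m(\theta)=\sum_b\psi(\theta-b)^2\,\frac{X_b^\top W\tilde Y_b}{2n^2}=\sum_b\psi(\theta-b)^2\,\frac{\langle X_b,Y_b\rangle}{2\kappa n^{3/2}}.
\]
The martingale part of $z_{T+1}$ has variance at most 2.

Both $m$ and $m'$ are $O(n^{-1/2})$. The increments of $\theta$ are $\alpha/2$ plus independent $\cN(0,\alpha^2s^2)$ noise. Taylor's theorem for an antiderivative of $m$ therefore gives
\[
\int_0^{\theta_{T+1}}m(\theta)\,d\theta=\frac\alpha2\sum_{t=1}^Tm(\theta_t)+R,\qquad\E|R|=O(n^{-1/2}).
\]
Moreover $\theta_{T+1}\ge B$ with probability $1-o(1)$, and then the integral covers the support of $m$. So with probability at least $0.95$,
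\[
z_{T+1}=\frac{\int\psi^2}{\kappa n^{3/2}}\,\langle X,Y\rangle+O(1),
\]
where the constant does not depend on $c$. The first term has magnitude at least $(\int\psi^2)/c$. For small $c$, the sign of $z_{T+1}$ is therefore the sign of $\langle X,Y\rangle$.

The parties run the lossless protocol, with the first party also playing the server. They stop it at ten times its worst-case expected cost. Their error is at most $0.05+0.1+0.1+o(1)<1/3$. By (G2), that cost is $\Omega(Bn)=\Omega(T^{3/4}/\sqrt{\log T})$. \hfill$\square$

\end{document}
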